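# A lower bound for the highest-level selection rule with arbitrary edge choices and relabeling heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

The preflow-push max-flow algorithm with the highest-level selection rule makes $O(n^2\sqrt m)$ pushes on a network with $n$ nodes and $m$ edges. An implementation may choose among eligible edges, break ties among highest nodes, and raise labels by heuristics such as global and gap relabeling. We show that, if the algorithm starts from exact distance labels, no use of this freedom improves the bound. For all large $n$ and all $m$ with $n\le m\le n^2$, we construct one network with polynomially bounded integer capacities on which *every* execution makes $\Omega(n^2\sqrt m)$ nonsaturating pushes. This holds even if the labeling may be replaced by any larger valid labeling before each operation. The bound extends to zero initial labels, provided that a global relabeling is done within as many relabelings as there are nodes and no heuristic other than gap relabeling precedes it.

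*Keywords:* Algorithms; Lower bounds; Max-flow problem; Preflow-push method; Global relabeling

## 1. Introduction

Suppose that a maximum flow is to be computed by the preflow-push method of Goldberg and Tarjan [5]. A common choice is to work always on an active node with the highest label. Cheriyan and Maheshwari [2] proved that the current-edge implementation of this rule makes $O(n^2\sqrt m)$ pushes, and they gave networks on which it attains the bound. Tunçel [6] removed the restriction to current edges from the upper bound. Cheriyan and Mehlhorn [3] proved the same general bound by a short potential function argument.

The upper bound thus covers a large class of algorithms, and a bad example for one member does not exclude that another is asymptotically faster. One might choose edges by their residual capacities, at random, or by looking ahead. Moreover, efficient codes raise labels by heuristics. Cherkassky and Goldberg [4] found that the highest-level rule benefits from combining global and gap relabeling. They also gave a family of sparse networks on which all their codes need quadratic time, whereas the upper bound for sparse networks is $O(n^{5/2})$. We know of no earlier lower bound of order $n^2\sqrt m$, for general $m$, that survives these heuristics or holds for all choices of edges.

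We give a lower bound with both properties. Assume that the algorithm starts from exact distance labels, as in [1]. For each density there is a single network on which every execution makes $\Omega(n^2\sqrt m)$ nonsaturating pushes. Edges and ties may be chosen with full knowledge of the network. Labels may be raised free of charge, at any time and in any valid way; in particular, they may be kept exact throughout. Hence every algorithm in this class, deterministic or randomized, makes $\Theta(n^2\sqrt m)$ pushes in the worst case. A second theorem covers zero initial labels, provided that the first global relabeling comes early enough and only gap relabeling precedes it.

Two ingredients of the network are old. Sending many separate pieces of excess down about $\sqrt m$ parallel paths is the mechanism behind the example in [2], and it is the case in which the two terms of the analysis in [3] balance. Saturating a complete bipartite graph alternately in its two directions goes back to Zadeh [7]. Our contribution is a pair of trees that take turns holding down each other's labels. They force the pieces to travel separately, whatever the algorithm does.

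The result concerns pushes across single edges under the highest-level rule. It does not apply to other selection rules or to implementations with dynamic trees.

Section 2 fixes the notation and the class of algorithms. Section 3 proves the lower bounds.

## 2. The max-flow problem and the method with label updates

### 2.1. The problem

A network is a directed graph $G=(V,E)$ with a source $s$, a sink $t$, and nonnegative edge capacities $cap$. Our networks have antiparallel edges but no parallel edges. A *preflow* is a function $f$ on the edges with $0\le f\le cap$ such that every node other than $s$ has nonnegative *excess* (inflow minus outflow). A node other than $s,t$ with positive excess is *active*. A preflow without active nodes is a *flow*, and the task is to find a flow that maximizes the excess of $t$.

### 2.2. The method

The *residual capacity* of a pair $(v,w)$ is
$$r(v,w)=cap(v,w)-f(v,w)+f(w,v),$$
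where missing edges contribute zero. The pair is a *residual edge* if $r(v,w)>0$, and is *saturated* otherwise. The sum $r(v,w)+r(w,v)$ never changes.

A labeling $d:V\to\{0,\dots,2|V|\}$ is *valid* if $d(t)=0$, $d(s)=|V|$, and $d(v)\le d(w)+1$ for every residual edge $(v,w)$. A residual edge with $d(v)=d(w)+1$ is *eligible*. A *push* across it moves $\min(excess(v),r(v,w))$ units from $v$ to $w$. The push is *nonsaturating* if the edge stays residual.

An *update* replaces $d$ by any valid labeling $d'\ge d$. The two standard heuristics are updates. A *global relabeling* gives each node that can reach $t$ its exact residual distance to $t$, and each other node a label of at least $|V|$. A *gap relabeling* finds an unused label $g<|V|$ and raises all labels between $g$ and $|V|$ to $|V|$.

**Table 1.** The highest-level algorithm with updates

```
/* initialization */
saturate the edges out of s and leave all other edges empty;
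set d(s) = |V| and all other labels to 0;
do a global relabeling;

/* main loop */
while some node is active
{ optionally, do any update;
  select any active node v of maximum label;
  if v has an eligible edge
     {push across any eligible edge out of v;}
  else
     {relabel v, that is, increase d(v) by one;}
}
```

We use three elementary facts.

- **(V1)** If $d(v)\ge d(w)+2$, then $(v,w)$ is saturated.
- **(V2)** The label $d(v)$ is at most the length of any residual path from $v$ to $t$. If equality holds for some path, then $d(v)$ cannot change while that path stays residual.
- **(V3)** While $d(v)$ is unchanged, no edge out of $v$ becomes eligible.

The first two follow from validity. The third holds because labels never decrease, and $(v,w)$ becomes residual only by a push from $w$, which requires $d(w)>d(v)$.

**Proposition 1.** *On a network with at most $n$ nodes and at most $m\ge n$ edges, every execution of Table 1 makes $O(n^2\sqrt m)$ pushes and relabelings.*

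Without updates, this is Proposition 1 and Theorem 2 of [3]. That proof extends to updates. Regard an update as a sequence of unit label increases, each of which ends a phase. There are $O(n^2)$ such increases, and each affects the potential and the highest active label by no more than is allowed there for a relabeling. Below we need only the fact that executions are finite.

## 3. The lower bound

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there is a network with at most $n$ nodes, at most $m$ edges, and integer capacities $O(n^2m)$ on which every execution of Table 1 makes at least $\gamma n^2\sqrt m$ nonsaturating pushes.*

**Proof.** The network consists of two trees and a path, called the *spine*. Each tree ends in $k$ long legs. In one round, excess from the spine climbs one tree and reaches its leaves one at a time. Each leaf sends flow down all $k$ legs of the other tree. At the end of the round the trees have exchanged roles.

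*The trees.* Let $H,L,R$ be positive integers and let $k=2^H$. Take a complete binary tree of depth $H$ and extend each of its leaves by a path of $L$ further nodes. The resulting tree has $\nu=2k-1+kL$ nodes, and its $k$ leaves have depth $H+L$. We use the words *left* and *right* only for the children of a node with two children.

Let $A$ and $B$ be two copies of this tree. For $v\in A\cup B$, let $dep(v)$ be its depth, $\pi(v)$ its parent, $T_v$ its subtree (including $v$), and $v'$ its copy in the other tree. The *support* of $v$ is
$$\alpha(v)=\begin{cases}\pi(v)' & \text{if $v$ is a right child or a leaf,}\\ v' & \text{otherwise.}\end{cases}$$
The *links* are the pairs $\{v,\alpha(v)\}$ for $v\in A\cup B$, together with the $k^2$ pairs formed by a leaf of $A$ and a leaf of $B$. The following properties are immediate.

- **(T1)** The depths of linked nodes differ by at most one. Among the nodes linked to $v$, the support $\alpha(v)$ is the unique one of least depth.
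- **(T2)** If $w$ is a child of $v$, then $dep(\alpha(w))\ge dep(\alpha(v))$.
- **(T3)** If $v$ has two children, then the support of the right child has depth $dep(v)$. The supports of all nodes in the subtree of the left child have larger depth.

Let $\deg(v)\ge1$ be the number of links at $v$, and let $a(v)\le\deg(v)$ be the number of nodes whose support is $v$. Put $W=\nu+1$ and
$$c(v)=\sum_{w\in T_v}W\deg(w),\qquad b(v)=\sum_{w\in T_v}\bigl(W\deg(w)-a(w)-1\bigr).$$
Then $0<b(v)<c(v)$, and both values are the same for $v$ and $v'$. Write $b^*$ and $c^*$ for their values at a root.

*The network.* The nodes are $s$, $t$, the two trees, and the spine $z_1,\dots,z_N$, where $N=4R+5$. Put $z_0=t$ and $C_i=(N-i+1)(c^*+2)$. Table 2 lists the edges.

**Table 2.** The edges of the network

| Edge | Capacity | Range |
|---|---|---|
| $(x,\pi(x))$ | $b(x)$ | $x\in A$, not the root |
| $(\pi(x),x)$ | $c(x)-b(x)$ | $x\in A$, not the root |
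| $(\pi(y),y)$ | $c(y)$ | $y\in B$, not the root |
| $(y,\alpha(y))$ | $W-1$ | $y\in B$ |
| $(\alpha(y),y)$ | $1$ | $y\in B$ |
| $(y,x)$ | $W$ | $y\in B$ linked to $x\ne\alpha(y)$ |
| $(s,z_5)$ | $C_5$ | |
| $(z_{i-1},z_i)$ | $C_i$ | $6\le i\le N$ |
| $(z_i,t)$ | $1$ | $5\le i\le N$ |
| $(z_i,z_{i-1})$ | $2C_5$ | $1\le i\le N$ |
| (root of $A$, $z_4$) | $b^*$ | |
| ($z_i$, root of $B$) | $c^*$ | $i=8,16,24,\dots$, with $i<N$ |
| ($z_i$, root of $A$) | $c^*$ | $i=12,20,28,\dots$, with $i<N$ |

Each edge $(z_i,z_{i-1})$ is residual at all times. Indeed, the excesses of $z_i,\dots,z_N$ are nonnegative, so the net flow from $z_i$ to $z_{i-1}$ is at most $C_5+b^*<2C_5$.

*Regular states.* Let $5\le i\le N$, and let $j$ be the largest multiple of $4$ less than $i$. Let $(X,Y)=(A,B)$ if $j/4$ is odd, and $(X,Y)=(B,A)$ otherwise. We regard $z_j$ as the parent of the root of $X$. A state is *$i$-regular* if the following hold.

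- **(S1)** We have $d(z_h)=h$ for $h<i$. The nodes $z_i,\dots,z_N$ have label $1$ and have never been selected. The excess of $z_i$ is $C_i$, and no other node except possibly $z_1$ is active.
- **(S2)** Each $x\in X$ has $d(x)=j+1+dep(x)$ and $r(x,\pi(x))=b(x)$.
- **(S3)** Each $y\in Y$ has $d(y)=d(\alpha(y))+1$ and $r(y,\alpha(y))=W-1$. Its other links have residual capacity $W$ out of $y$. If $y$ is not the root, then $r(y,\pi(y))=0$.

The initial state is $5$-regular. The residual capacities can be read from Table 2. The labels prescribed by (S1)–(S3) are valid, by (T1) and (T2), and they give every node other than $s,t$ an eligible edge. Hence they are the exact distances to $t$.

In an $i$-regular state, the only residual edge from a root to the spine leads from the root of $X$ to $z_j$. Edges to earlier spine nodes are saturated by (V1), and later spine nodes have sent nothing to a root.

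**Claim 3.** *Let $5\le i<N$. From an $i$-regular state, every execution reaches an $(i+1)$-regular state. If $4$ divides $i$, it makes at least $(k-1)kL$ nonsaturating pushes on the way.*

Call the period from the $i$-regular state until just before the first selection of $z_{i+1}$ the *stage*. By (V2), during the stage $d(z_i)\le i$ and all other spine labels are constant. By (V3), a node $z_h$ with $h<i$ pushes only to $z_{h-1}$.

The edges from $z_i$ to $t$, to $z_{i+1}$, and possibly to a root have total capacity at most $1+C_{i+1}+c^*<C_i$. A push from $z_i$ to any other neighbor requires $d(z_i)\ge i$. Therefore
$$z_i\text{ stays active until its label reaches }i. \tag{1}$$
Once it has this label, $(z_i,z_{i+1})$ is saturated by (V1), and $z_{i+1}$ has excess $C_{i+1}$. So the algorithm cannot stop without selecting $z_{i+1}$, and the stage does end.

At the end of the stage the highest active label is $1$. The node $z_i$ has label at least $2$, since it has pushed to $z_{i+1}$. Thus only $z_1$ and $z_{i+1}$ can be active, and (S1) holds for $i+1$ by (1).

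If $4$ does not divide $i$, then no flow enters the trees. Their labels are constant by (V2), and Claim 3 follows.

From now on let $i=j+4$, and regard $z_i$ as the parent of the root of $Y$. Call $z_i$ *raised* once its label is $i$, and call $y\in Y$ *raised* once $d(y)\ge i+1+dep(y)$. Call $X$ *intact* as long as no edge $(x,\pi(x))$ with $x\in X$ has been saturated in this stage.

While $X$ is intact, its labels are constant by (V2). Moreover, each $x\in X$ pushes only to $\pi(x)$. This follows from (V3), because at the start of the stage all its other residual edges lead to higher labels.

**Claim 4.** *While $X$ is intact, the following hold for every $y\in Y$.*

*(a) The node $y$ is not selected before $\pi(y)$ is raised.*

*(b) From the moment $\pi(y)$ is raised until $y$ is raised, $y$ is active.*

**Proof.** Until its first selection in the stage, $y$ has a residual edge to $\alpha(y)$. So it keeps its starting label, which is at most $i-2+dep(y)$. We use induction on the depth.

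Flow enters $T_y$ only through $(\pi(y),y)$. When $y$ is first selected, $\pi(y)$ has therefore pushed to it, and $d(\pi(y))>d(y)$. Since $\pi(y)$ has been selected, it is active or raised, by the induction hypothesis or by (1). The highest-level rule excludes that it is active. This proves (a).

At the moment $\pi(y)$ is raised, $y$ still has its starting label, so $d(\pi(y))\ge i+dep(y)\ge d(y)+2$. By (V1), the edge $(\pi(y),y)$ is saturated, and $y$ has excess $c(y)$. The residual edges from $y$ to nodes other than $\pi(y)$ have total residual capacity
$$W\deg(y)-1+\sum_{w\text{ child of }y}c(w)=c(y)-1.$$
Thus $y$ cannot become inactive before it pushes to $\pi(y)$, and it must be raised to do so. This proves (b). $\square$

**Claim 5.** *All nodes of $Y$ become raised while $X$ is still intact.*

**Proof.** If $X$ stays intact for the whole stage, this follows from Claim 4(b) by induction on the depth, since at the end $z_i$ is raised and $Y$ has no active node.

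Otherwise, consider the moment when some $x\in X$ has been selected and is about to make the first push that saturates an edge to a parent. The subtree $T_x$ has received at least $b(x)$ units from $Y$. At the start of the stage, the links into $T_x$ had total residual capacity
$$\sum_{w\in T_x}\bigl(W\deg(w)-a(w)\bigr)=b(x)+|T_x|<b(x)+W.$$
So every link of residual capacity $W$ into $T_x$ has been used. In particular, every leaf of $Y$ has pushed to a leaf of $X$.

Every leaf of $Y$ therefore has a larger label than $x$, and is inactive. It is raised, by Claim 4. All nodes on its path from the root have been selected, so its ancestors are raised by Claim 4(a). $\square$

The *ascent* is the part of the stage up to the first moment when all of $Y$ is raised. The *descent* is the rest.

**Claim 6.** *The ascent contains at least $(k-1)kL$ nonsaturating pushes.*

**Proof.** Number the leaves of $Y$ from left to right as $\ell_1,\dots,\ell_k$. For $1\le g<k$, let $u_g$ be the deepest common ancestor of $\ell_g$ and $\ell_{g+1}$, and let $y_g$ be its right child. Let $\tau_g$ be the time of the first selection of $y_g$ in the stage, and let $\tau_0$ be the start of the stage. These times lie in the ascent, because a node of $Y$ keeps its label until it is selected.

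At time $\tau_g$ the highest active label is
$$d(y_g)=j+2+dep(u_g)\le j+1+H. \tag{2}$$
By (S3) and (T3), all nodes in the left subtree of $u_g$ have larger labels than $y_g$, so they are inactive. The node $u_g$ is raised by Claim 4(a). By Claim 4(b), its entire left subtree is raised as well. In particular, by (V1), $\ell_g$ has saturated its links to all leaves of $X$.

The leaf $\ell_g$ made no push in this stage before $\tau_{g-1}$, since for $g>1$ it lies below $y_{g-1}$. Hence $\tau_{g-1}<\tau_g$, and every leaf of $X$ receives flow between these two times.

By (2) and (S2), the $kL$ nodes of $X$ of depth greater than $H$ are inactive at time $\tau_g$. Following each leg from its leaf, we see that each of them has received flow and pushed to its parent between $\tau_{g-1}$ and $\tau_g$. These pushes are nonsaturating, because $X$ is intact. Summing over $g$ proves the claim. $\square$

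It remains to show that the descent restores a regular state. When it begins, all links are saturated from $Y$ to $X$, by (T1) and (V1). Each $x\in X$ has thus received $W\deg(x)-a(x)$ units from $Y$. All amounts below are counted from the start of the stage. Call $x\in X$ *done* if it has sent $b(x)$ units to $\pi(x)$ and one unit to $\alpha(x)$.

**Claim 7.** *Throughout the stage, each $x\in X$ pushes only to $\pi(x)$ and $\alpha(x)$, and it sends at most one unit to $\alpha(x)$.*

**Proof.** The assertion holds during the ascent. As long as it continues to hold in the descent, it has three consequences.

(i) For $y\in Y$, the net flow that has left $T_y$ through links is at least
$$\sum_{w\in T_y}\bigl(W\deg(w)-1-a(w)\bigr)=b(y).$$
This flow came from $\pi(y)$, so $r(y,\pi(y))\ge b(y)>0$. Since all of $Y$ is raised, (V2) gives $d(y)=i+1+dep(y)$. By (V3), no further flow is pushed from $Y$ to $X$.

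(ii) A node $x\in X$ receives in total at most
$$W\deg(x)-a(x)+\sum_{w\text{ child of }x}b(w)=b(x)+1$$
units, with equality once its children are done. It can send at most $b(x)$ units to its parent. Hence a done node is inactive, and an inactive node whose children are all done is itself done.

(iii) Once a node of $X$ has been selected in the descent, all its proper descendants are done. To see this, let $u$ be the first node selected in the descent among that node and its ancestors in $X$. At that moment the tree path from $u$ to $z_j$ is still residual, so $u$ has its starting label. Its proper descendants have larger labels and are therefore inactive. By (ii), applied from the leaves towards $u$, they are done.

Now consider the next push out of a node $x\in X$. Since $r(x,\alpha(x))\ge W-1>0$, we have $d(x)\le d(\alpha(x))+1$. By (i) and (T1), no other link out of $x$ is eligible. Each child $w$ of $x$ is done by (iii), so (T2) gives
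$$d(w)\ge d(\alpha(w))+1\ge d(\alpha(x))+1\ge d(x).$$
Thus the push goes to $\pi(x)$ or to $\alpha(x)$.

Suppose that it goes to $\alpha(x)$. Then $d(x)\ge i+1+dep(x)$. As $x$ is not done, (iii) shows that none of its proper ancestors in $X$ has been selected in the descent. Hence $\pi(x)$ still has label $j+dep(x)$, by (V2). By (V1), the edge $(x,\pi(x))$ is saturated, so $x$ has already sent $b(x)$ units to its parent. By (ii), the total that it sends to $\alpha(x)$, including this push, is at most one. The push therefore preserves the assertion. $\square$

At the end of the stage no tree node is active, so all of $X$ is done by (ii). Each $x\in X$ has saturated the edge to its parent and has label $d(\alpha(x))+1$. Its link to $\alpha(x)$ has residual capacity $W-1$, and its other links have residual capacity $W$. This is (S3) for $X$. Since $X$ is done and $Y$ holds no excess, equality holds in (i), that is, $r(y,\pi(y))=b(y)$. This is (S2) for $Y$, with $i$ in place of $j$. The state is $(i+1)$-regular, and Claim 3 is proved.

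*The parameters.* There are $R$ multiples of $4$ between $5$ and $N-1$. By Claim 3, every execution makes at least $R(k-1)kL$ nonsaturating pushes.

Let $k$ be the power of two with $\sqrt m/128<k\le\sqrt m/64$, and put
$$L=\lfloor n/(64k)\rfloor,\qquad R=\lfloor n/64\rfloor.$$
For large $n$ we have $H,L,R\ge1$ and $\nu\le3kL\le3n/64$. The network then has $2\nu+4R+7\le n/4$ nodes and at most $6\nu+k^2+13R+8\le m/2$ edges. Since $c^*\le W(2\nu+k^2)=O(nm)$, all capacities are $O(n^2m)$. Finally, $R=\Omega(n)$, $k-1=\Omega(\sqrt m)$, and $kL=\Omega(n)$. This proves Theorem 2. $\square$

In the $N$-regular state every node other than $s$ can still reach $t$. All the counted pushes therefore occur before any such node has label $|V|$. So Theorem 2 also applies to implementations that ignore nodes with label at least $|V|$ and compute only a minimum cut.

The initial global relabeling cannot simply be dropped on this network: from zero labels, an execution could send all flow along $z_5,z_4,\dots,z_1,t$. However, it is common to do a global relabeling after every $|V|$ relabelings, as in [4], and this is frequent enough.

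**Theorem 8.** *Omit the global relabeling from the initialization in Table 1. Require instead that one be done no later than immediately after the $|V|$-th relabeling, and that no update other than gap relabeling precede it. Then the statement of Theorem 2 holds for these executions.*

**Proof.** Let the network $G$ above have $n_1$ nodes, and let $q=n_1+1$. Replace $(s,z_5)$ by a path $s,p_1,\dots,p_q,z_5$. Its last edge has capacity $C_5$, and its other edges have capacity $C_5+1$. The new network has $|V|=2q-1\le n$ nodes and at most $m$ edges.

Until the first global relabeling, the execution is forced. The excess moves along the path and raises $p_1,\dots,p_q$ to label $1$. One unit remains at $p_q$. It moves back and raises $p_q,\dots,p_2$ to label $2$. This takes $2q-1=|V|$ relabelings. During this time gap relabeling has no effect, and $z_5$, which has label $0$, is not selected. Hence the global relabeling precedes the first selection of $z_5$.

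This global relabeling gives the nodes of $G$ other than $s$ their $5$-regular labels, and it gives each $p_h$ a label of at least $2$. When $z_5$ is first selected, at label $1$, all $p_h$ are therefore inactive. So all edges of the new path carry the same flow. This flow is $C_5$, for otherwise $s$ would have a residual path to $t$, contrary to (V2).

The path from $s$ to $p_q$ is then residual, so $d(p_q)\ge|V|-q=n_1>5$. Since $d(z_5)\le5$ at all times, no flow ever re-enters the new path. The rest of the network is in a $5$-regular state, and Claim 3 applies as before. $\square$
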